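# Information Backflow and Spectral Instability in a Brownian Model of Thermalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genway, Ho and Lee obtained a relaxation law for a small system whose coupling to a bath is built from random steps, each banded in the current eigenbasis. We ask whether these steps preserve the flat density of states on which the law rests. We take periodic boundary conditions in energy, which make time discrete, and a rigid initial spectrum of $N\to\infty$ levels. For a box profile or a smooth positive band profile, we prove that the law holds uniformly in the coupling strength if the decay rate it predicts is positive at every allowed time. If, for a smooth profile, that rate is negative at some allowed time, the spectrum becomes modulated at coupling strength $\gamma^{-1}\ln N+O(1)$, with $\gamma$ explicit. Beyond this threshold the system recovers a finite fraction of its initial state at a time of order one. When a single time is barely unstable, this fraction tends to $1/4$ rather than to zero.

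---

Random matrices supply solvable examples of thermalization under unitary evolution. For a perturbation that is banded in the unperturbed basis, the relaxation is described by a nonlinear integral equation [1]. Rigorous results are available for unbanded and block-banded ensembles [2,3]. A usual premise for banded models is that the perturbation leaves the density of states unchanged [1].

Genway, Ho and Lee (GHL) [4] found a relaxation law in closed form, for a general band profile, by building the coupling from a Brownian motion [5,6] whose steps are banded in the instantaneous eigenbasis. They treated the spectrum as rigid and set aside couplings that grow with the size of the bath. However, the same steps also move the levels. Does the Brownian motion preserve its own density of states, and how strong can the coupling become before the law fails?

In this Letter, we show that the answer can be read from the law itself. A modulation of the spectrum with period $2\pi/t$ grows precisely when the law predicts a backflow of information at time $t$. At strong coupling the law makes this echo exponentially faint. We prove that the motion of the levels eventually amplifies it into a revival of order one.

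*The model.*— A system with $N_s$ fixed levels $\varepsilon_s$ is coupled to a bath with levels $\epsilon_b$. The composite has dimension $N$. To obtain a flat spectrum without edges, we identify energies modulo a period, which we take to be $2\pi$ by a choice of units. The level spacing is $\Delta=2\pi/N$ and the allowed times are $t=1,2,\dots$. The bandwidth of the coupling may be arbitrarily small compared with the period.

The band profile $c(E)$ is independent of $N$. It is either the *box* $c_0\mathbf 1_{|E|<W}$ of Ref. [4] or *smooth*, by which we mean an even, strictly positive Schwartz function. We write $c_0=c(0)$. Summed over periodic images, the Langevin equations of Ref. [4] for the levels and real eigenvectors are

$$dE_A=\sqrt{2c_0\Delta}\,d\beta_A+\Delta\sum_{B\ne A}K(E_{AB})\,d\tau,\tag{1}$$

$$d|A\rangle=\sum_{B\ne A}\Big[\sqrt{\Delta q(E_{AB})}\,d\beta_{BA}\,|B\rangle-\tfrac12\Delta q(E_{AB})\,|A\rangle\,d\tau\Big],\tag{2}$$

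where $E_{AB}=E_A-E_B$ and

$$K(x)=\sum_{n\in\mathbb Z}\frac{c(x+2\pi n)}{x+2\pi n},\qquad q(x)=\sum_{n\in\mathbb Z}\frac{c(x+2\pi n)}{(x+2\pi n)^2}.$$

The standard Brownian motions $\beta_A$ and $\beta_{AB}=-\beta_{BA}$ are otherwise independent. Rescaling the fictitious time $\tau$ is the same as rescaling $c$, so $\tau$ is the coupling strength.

At $\tau=0$ the eigenvectors are the product states $|sb\rangle$. We assume that their energies $\varepsilon_s+\epsilon_b$ are distinct modulo $2\pi$, and that the bath is rigid:

$$\sum_{t\ge1}t^{-3}\Big|\sum_be^{-i\epsilon_bt}\Big|^2\le C_0,\tag{3}$$

with $C_0$ independent of $N$. This holds for equally spaced levels. For the circular orthogonal and unitary ensembles it holds with probability $1-O(1/C_0)$.

The composite starts in any state $\varrho$ chosen independently of the noise. The state may be pure or mixed, and may be entangled. With $U_t=\sum_Ae^{-iE_At}|A\rangle\langle A|$, the reduced density matrix is $\rho(t,\tau)=\mathrm{Tr}_{\rm bath}\,U_t\varrho U_t^\dagger$, and $\rho(0)=\mathrm{Tr}_{\rm bath}\,\varrho$.

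*Central Result.*— For a flat density of states, the GHL law is

$$\rho_{\rm GHL}(t,\tau)=e^{-2\tau\Lambda(t)}\rho(t,0)+\big(1-e^{-2\tau\Lambda(t)}\big)\frac{\mathbb 1}{N_s},\qquad \Lambda(t)=\int_{\mathbb R}c(E)\frac{1-\cos Et}{E^2}\,dE.\tag{4}$$

It multiplies the trace distance between two system states by $e^{-2\tau\Lambda(t)}$. Read in continuous time, it therefore predicts information backflow [7] exactly where the derivative $\Lambda'(t)$ is negative. Since $\Lambda'(t)\to\pi c_0$, this happens at finitely many integers at most. Put $z_t=N^{-1}\mathrm{Tr}\,U_t$.

**Theorem.** *In the model above, let $N\to\infty$.*

*(i) If $\Lambda'(t)>0$ for all $t=1,2,\dots$, then for each such $t$*

$$\sup_{\tau\ge0}\ \mathbb E\,\|\rho(t,\tau)-\rho_{\rm GHL}(t,\tau)\|\to0.\tag{5}$$

*(ii) Let $c$ be smooth, with $\gamma=\max_{t=1,2,\dots}[-t\Lambda'(t)]>0$, and put $\tau_*=\gamma^{-1}\ln N$. If $\tau_N-\tau_*\to-\infty$, then (5) holds with the supremum restricted to $\tau\le\tau_N$. If $\tau_N-\tau_*\to+\infty$, then for each $t$*

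$$\rho(t,\tau_N)=|z_t|^2\rho(0)+(1-|z_t|^2)\frac{\mathbb 1}{N_s}+o(1)\tag{6}$$

*in probability. In this second case there is a $\delta>0$, depending only on $c$, such that*

$$\mathbb P\Big(\max_{t:\,\Lambda'(t)<0}|z_t(\tau_N)|^2\ge\delta\Big)\to1.\tag{7}$$

*(iii) Let smooth profiles $c_j$ converge in the Schwartz topology to a smooth profile whose $\Lambda'$ vanishes at one positive integer $t_*$ and is positive at all the others. Suppose $\Lambda_j'(t_*)<0$. Then there are $\eta_j\to0$ such that, for the profile $c_j$ and any $\tau_N$ with $\tau_N-\tau_*\to+\infty$,*

$$\mathbb P\Big(\big|\,|z_{t_*}(\tau_N)|^2-\tfrac14\big|\le\eta_j\Big)\to1.\tag{8}$$

No upper bound on $\tau_N$ is needed in (6)–(8). At these couplings (4) predicts complete thermalization at every allowed time.

The box has $\Lambda'(t)=2c_0\,\mathrm{Si}(Wt)>0$, so it falls under (i). So does every smooth profile that decreases with $|E|$, being a mixture of boxes. Sidebands can change this. For $c(E)=[1+a(E/W)^4]e^{-E^2/2W^2}$ and $u=Wt$,

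$$\Lambda'(t)=\sqrt{2\pi}\Big[\int_0^ue^{-s^2/2}ds-a(u^3-3u)e^{-u^2/2}\Big].$$

This first becomes negative at $a\approx3.28$, near $u\approx2.32$. Part (iii) applies as $a$ decreases to the value at which an integer time first becomes unstable, provided that this time is unique.

*Level Gas.*— Write $K(x)=\frac{c_0}2\cot\frac x2+k(x)$. The function $k$ is odd and bounded, and it is smooth when $c$ is. Equation (1) is thus Dyson's circular motion for the orthogonal class with a bounded extra drift. That motion has no collisions [8], so by Girsanov's theorem (1) has a collision-free solution that is unique in law. Given the levels, (2) is linear.

Let $\mu_\tau=N^{-1}\sum_A\delta_{E_A}$ and let $\lambda=dx/2\pi$ be the flat measure. For any measure $\nu$ on the circle put $z_t(\nu)=\int f_t\,d\nu$, where $f_t(x)=e^{-itx}$. Itô's formula gives

$$dz_t=\Big[J_t(\mu_\tau)-\frac{\pi c_0t^2}{N}z_t\Big]d\tau+dM_t,\qquad d\langle M_t,\overline{M_t}\rangle=\frac{4\pi c_0t^2}{N^2}\,d\tau,\tag{9}$$

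where $M_t$ is a martingale and

$$J_t(\nu)=\pi\iint K(x-y)\,[f_t'(x)-f_t'(y)]\,d\nu(x)\,d\nu(y).$$

The integrand is bounded, and is defined on the diagonal by continuity. Since $\int_0^{2\pi}K(x)\sin tx\,dx=\Lambda'(t)$, expanding about $\lambda$ yields the exact identity

$$J_t(\nu)=-t\Lambda'(t)\,z_t(\nu)+J_t(\nu-\lambda).\tag{10}$$

The last term is quadratic in $\nu-\lambda$. Equation (10) is the link between backflow and instability.

Let $\phi$ be the pair potential of zero mean with $\phi'=-K$. Equation (1) is a gradient diffusion, with invariant measure

$$m=e^{-V}\lambda^{\otimes N},\qquad V=c_0^{-1}\sum_{A<B}\phi(E_{AB}).$$

Its large-$N$ free energy is

$$\mathcal F(\nu)=\iint\phi(x-y)\,d\nu\,d\nu=2\sum_{t\ge1}\kappa_t|z_t(\nu)|^2,\qquad\kappa_t=\frac{\Lambda'(t)}{2\pi t}.\tag{11}$$

We give the probability measures on the circle the quadratic Wasserstein distance $d$. This space is compact, and $\mathcal F$ is lower semicontinuous and bounded below on it. We call $\nu$ *stationary* if all $J_t(\nu)$ vanish. We say that the spectrum *stays flat* on a range of $\tau$ if $\mathbb E|z_t|\to0$ uniformly on that range, for each $t\ge1$.

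The following four lemmas are proved in the Supplemental Material. Constants $C$ never depend on $N$ or $\tau$.

**Lemma 1.** *(a) If the spectrum stays flat for $0\le\tau\le\tau_N$, where $\tau_N=\infty$ is allowed, then (5) holds on this range. (b) If $c$ is smooth, (6) holds whenever $\tau_N\to\infty$.*

**Lemma 2.** *Let $\nu$ have a bounded density, let $\mathcal K$ be a closed set of measures, and let $\eta>0$. Uniformly over $\tau\ge s$ and over all distinct starting levels with $d(\mu_0,\nu)\le\eta$,*

$$\mathbb P(\mu_\tau\in\mathcal K)\le\exp\Big[-\frac{N^2}{4c_0}\Big(\inf_{\mathcal K}\mathcal F-\mathcal F(\nu)-r-o(1)\Big)\Big].$$

*One may take $(s,r)=(\eta,C_1\eta)$. For smooth $c$ one may also take $(s,r)=(1,C_1\eta^2)$. The constant $C_1$ depends only on $c$.*

**Lemma 3.** *In case (ii), let $T_*$ be the set of positive integers with $-t\Lambda'(t)=\gamma$. If $\tau_N-\tau_*\to-\infty$, the spectrum stays flat for $\tau\le\tau_N$. Moreover, there is a $\delta_1>0$, depending only on $c$, with the following property. If $\sigma$ is the first integer $\tau\ge1$ at which $\max_{t\in T_*}|J_t(\mu_\tau)|\ge\delta_1$, then $(\sigma-\tau_*)_+$ is bounded in probability.*

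**Lemma 4.** *Let $c$ be smooth, let $\nu$ be stationary, and put $\psi=\phi*\nu$. Then $\nu$ has a density $p$ with respect to $\lambda$, and*

$$p=\sqrt{P_+},\qquad|\psi'|=\tfrac12c_0\sqrt{P_-},$$

*where $P_\pm$ are the positive and negative parts of a function $P$ whose Lipschitz norm is bounded in terms of $1/c_0$ and $\|k\|_{C^2}$. In addition,*

$$\sum_{t\ge1}t^2\kappa_t|z_t(\nu)|^2\le0.\tag{12}$$

*Derivation.*— We begin with (i). By (3), $\mu_0\to\lambda$. Fix $t$ and $\epsilon>0$. By (11), $\mathcal F\ge2\kappa_t\epsilon^2>0$ on the set $\{|z_t|\ge\epsilon\}$. Lemma 2, with $\nu=\lambda$ and $\eta$ small, shows that this set has vanishing probability uniformly in $\tau\ge\eta$. For $\tau\le\eta$, Eq. (9) gives $\mathbb E|z_t|\le C\eta+o(1)$. Since $\epsilon$ and $\eta$ can be taken arbitrarily small, the spectrum stays flat for all $\tau$. Lemma 1(a) now gives (5).

In (ii), everything except (7) follows from Lemmas 1 and 3. To prove (7), we must show that the spectrum does not become flat again at some much larger coupling. We use the regularized free energy

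$$\Phi(\mu)=\inf_\nu\big[\mathcal F(\nu)+C_1d(\mu,\nu)^2\big].$$

It is continuous, and $\min\mathcal F\le\Phi\le\mathcal F$. By (11) and Fejér averaging, the infimum may be restricted to bounded densities. We need two further properties.

First, $\Phi(\mu)<\mathcal F(\mu)$ unless $\mu$ is stationary. This is clear if $\mathcal F(\mu)=\infty$. Otherwise, transporting $\mu$ by $x\mapsto x+\eta f(x)$, with $f$ smooth, moves it a distance $O(|\eta|)$ and changes $\mathcal F$ by

$$-\eta\iint K(x-y)[f(x)-f(y)]\,d\mu\,d\mu+O(\eta^2).$$

If $\mu$ is not stationary, the integral is nonzero for some real $f$.

Second, if $\mathcal K$ is closed and $\inf_{\mathcal K}\mathcal F>e$, there is an $a>0$ such that, for large $N$ and any distinct starting levels,

$$\Phi(\mu_0)\le e+a\quad\Longrightarrow\quad\sup_{\tau\ge1}\mathbb P(\mu_\tau\in\mathcal K)\le \exp(-aN^2).\tag{13}$$

To see this, take $e+a<\inf_{\mathcal K}\mathcal F$. The compact set $\{\Phi\le e+a\}$ is covered by finitely many balls $\{d(\cdot,\nu)<\eta\}$ with $\nu$ of bounded density and $\mathcal F(\nu)+C_1\eta^2<\inf_{\mathcal K}\mathcal F$. Apply Lemma 2 to each ball, and decrease $a$ if necessary.

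Now consider the compact set

$$\mathcal A=\Big\{\nu:\ \mathcal F(\nu)\le0,\ \max_{t\in T_*}|J_t(\nu)|\ge\delta_1\Big\}.$$

Our initial spectrum has $\Phi(\mu_0)\le C_1d(\mu_0,\lambda)^2\to0$. We apply (13) with $e=0$ at each integer time up to $2\tau_*$, and combine this with Lemma 3. It follows that $\mu_\sigma$ lies in any given neighborhood of $\mathcal A$ with probability tending to one. In particular $\mathcal A$ is nonempty. It contains no stationary measure, so

$$e_0=\max_{\mathcal A}\Phi<0,\qquad\Phi(\mu_\sigma)\le e_0+o(1)\ \text{ in probability}.$$

Say that a time has *height at most $e$* if, for every closed $\mathcal K$ disjoint from $\{\mathcal F\le e\}$, the probability that $\mu\in\mathcal K$ at that time tends to zero. Any such $\mathcal K$ has $\inf_{\mathcal K}\mathcal F>e$. Define

$$e_{n+1}=\max\{\Phi(\nu):\mathcal F(\nu)\le e_n\}.$$

By (13), the strong Markov property and induction, the time $\sigma+n+1$ has height at most $e_n$. Since $\tau_N-\sigma\to\infty$ in probability and (13) is uniform in $\tau$, the same is true of $\tau_N$ for every $n$. The $e_n$ decrease to a limit $e_\infty<0$, and $\tau_N$ has height at most $e_\infty$.

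By (11), $\mathcal F\ge-C\max_{\Lambda'(t)<0}|z_t|^2$. The closed set on which this maximum is at most $\delta$ is therefore disjoint from $\{\mathcal F\le e_\infty\}$ when $\delta$ is small. This proves (7).

For (iii) we need to identify $e_\infty$. A limit point $\nu$ of the maximizers that define the $e_n$ satisfies $\mathcal F(\nu)\le e_\infty=\Phi(\nu)$. Hence $\nu$ is stationary and $\mathcal F(\nu)=e_\infty$. Let $\nu_j$ be this measure for the profile $c_j$. All limits in the rest of the argument are taken as $j\to\infty$.

The functions $\Lambda_j'$ converge uniformly. Thus $\kappa:=-\kappa_{t_*}$ tends to $0^+$, while $1/(Ct)\le\kappa_t\le C/t$ for $t\ne t_*$ and large $j$. Along any sequence of measures with $\mathcal F_j\le0$, Eq. (11) forces $z_t\to0$ for $t\ne t_*$. Every limit point of such a sequence consequently has a density of the form

$$1+2a\cos(t_*x+\theta),\qquad0\le a\le\tfrac12.\tag{14}$$

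The density $p_j$ of $\nu_j$ vanishes somewhere. Otherwise Lemma 4 would give $\psi_j'=0$, and hence $\mathcal F_j(\nu_j)=0$. The $p_j$ are also uniformly Hölder continuous. Their limit points therefore have a zero, which in (14) means $a=1/2$. It follows that $|z_{t_*}(\nu_j)|\to1/2$, and that the set $S_j=\{p_j=0\}$ has measure tending to zero.

It remains to show that the stable modes of $\nu_j$ carry free energy $o(\kappa)$. The Fourier coefficients of $\psi_j'$ are $it\kappa_tz_t$. By (12) and $t|\kappa_t|\le C$, we have $\|\psi_j'\|_{H^{1/2}}^2\le C\kappa$. Since $\psi_j'$ vanishes outside $S_j$ and $H^{1/2}\subset L^4$,

$$\sum_{t\ne t_*}\kappa_t|z_t|^2\le C\|\psi_j'\|_2^2\le C|S_j|^{1/2}\|\psi_j'\|_4^2=o(\kappa).$$

Hence $e_\infty=-2\kappa[\frac14+o(1)]$. Every measure with $\mathcal F_j\le e_\infty$ then has $|z_{t_*}|^2\ge\frac14-o(1)$ by (11), and $|z_{t_*}|^2\le\frac14+o(1)$ by (14). As $\tau_N$ has height at most $e_\infty$, this proves (8). ∎

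*Discussion.*— Several ingredients have precedents. Chalker, Lerner and Smith [9] solved a linearized level dynamics with an energy-dependent variance to obtain the spectral form factor of disordered metals. A negative Fourier coefficient of the pair potential is the known criterion for clustering in soft matter [10] and for phase transitions of mean-field diffusions [11]. Instability and the breakdown of the mean-field approximation have been studied for Newtonian particles [12], and for diffusions whose noise is fixed as $N$ grows [13,14]. In (1) the repulsion is singular, and the noise that seeds the instability vanishes with $N$. Formulas like (6) are known for Haar-distributed eigenvectors [15]. Lemma 2 combines the coupling proof of Wang's Harnack inequality [16] with standard log-gas estimates [17], and $\Phi$ comes from the variational scheme of Ref. [18].

The value $1/4$ has an equilibrium counterpart. At the deconfinement transition of unitary matrix models, the first Fourier coefficient of the minimizing density jumps from $0$ to $1/2$ [19]. Part (iii) does not assume that the levels find a minimizer, and it applies as soon as the coupling has passed the window around $\tau_*$. The revivals also differ from those of a crystal of individual levels [20], which occur at multiples of the Heisenberg time. Here each period of the modulation holds a finite fraction of all the levels.

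The theorem has a definite scope. A periodic flat spectrum corresponds to infinite temperature, and we have not treated spectra with edges or the marginal case $\min_t\Lambda'(t)=0$. The constant $\delta$ in (7) is not explicit. We make no claim about couplings banded in a fixed basis, which obey a different law [1].

In summary, the sign of the decay rate in the GHL law decides whether the periodic Brownian model stays consistent with that law at strong coupling. If the rate is positive at all allowed times, the law holds for every coupling strength and every initial state. If it is negative at one of them, the law fails at a logarithmic threshold, and even an arbitrarily weak backflow at a single time returns a quarter of the initial state.

---

## Supplemental Material

### I. The reduced density matrix

We prove Lemma 1. Let $O=O_S\otimes\mathbb 1$ be Hermitian and traceless, with $\|O\|\le1$. It suffices to determine $F=\mathrm{Tr}(\varrho\,U_t^\dagger OU_t)$. We write $\mathrm{tr}=N^{-1}\mathrm{Tr}$.

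We use the following consequence of variation of constants. Suppose that $dg=(-ag+r)\,d\tau+dM$, with $a>0$, $\mathbb E|r|\le\epsilon$ and $d\langle M,\overline M\rangle\le\epsilon^2d\tau$. Then, uniformly in $\tau$,

$$\mathbb E|g(\tau)-e^{-a\tau}g(0)|\le C_a\epsilon.\tag{S1}$$

*(a)* Let $X$ be the orthogonal matrix with columns $|A\rangle$. Equation (2) reads $dX=X(d\Theta+\frac12d\Theta\,d\Theta)$, where $d\Theta_{AB}=\sqrt{\Delta q(E_{AB})}\,d\beta_{AB}$. Define

$$h(x)=q(x)(1-e^{itx})+itK(x)=\sum_{y\in x+2\pi\mathbb Z}c(y)\frac{1-e^{ity}+ity}{y^2}.$$

This function is bounded and Riemann integrable, with $\int_0^{2\pi}h=\Lambda(t)>0$. The singularities of (1) and (2) have cancelled. Itô's formula gives

$$X^T\,dU_t\,X=-\mathrm{diag}\big(e^{-iE_At}h_A\big)\,d\tau+dY,\qquad h_A=2\pi(h*\mu_\tau)(E_A)+O(1/N).\tag{S2}$$

The martingale part is symmetric, with

$$dY_{AB}=(e^{-iE_Bt}-e^{-iE_At})\,d\Theta_{AB},\qquad dY_{AA}=-ite^{-iE_At}\sqrt{2c_0\Delta}\,d\beta_A.$$

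For $A\ne B$ its variance rate is $2\Delta\,\mathrm{Re}\,h(E_{AB})$. All the variance rates are thus $O(1/N)$, and $\mathrm{Tr}(G\,dY)$ has variance rate at most $C\|G\|_{\rm HS}^2/N$ for any matrix $G$.

Given $\epsilon>0$, choose trigonometric polynomials $h_1,h_2$ with $|h-h_1|\le h_2$ and $\int h_2\le\epsilon$. For any signed measure $\omega$ with $|\omega|\le\mu_\tau$,

$$|h*\omega-h_1*\omega|\le h_2*\mu_\tau.\tag{S3}$$

Taking $\omega=\mu_\tau$ and using flatness, we obtain $\mathbb E\max_A|h_A-\Lambda(t)|\to0$. Here and below, convergence is uniform on the given range of $\tau$.

Next take $\omega=N^{-1}\sum_AO_{AA}\delta_{E_A}$, where $O_{AB}=\langle A|O|B\rangle$. Its Fourier coefficients are $\mathrm{tr}(OU_n)$. The zeroth coefficient vanishes. For $n\ge1$, the initial value tends to zero by (3), and (S2) gives the drift $-\Lambda(n)\,\mathrm{tr}(OU_n)+o(1)$. By (S1) every coefficient tends to zero in mean. Equation (S3) then gives $\mathbb E\|h*\omega\|_\infty\to0$.

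Finally, the Itô term $dU_t^\dagger\,O\,dU_t/d\tau$ has the following entries in the eigenbasis. The diagonal entries are $4\pi\,\mathrm{Re}(h*\omega)(E_A)+O(1/N)$. The off-diagonal entries are $2\Delta\,\mathrm{Re}\,h(E_{AB})\,O_{BA}$, and these form a matrix of Hilbert–Schmidt norm $O(N^{-1/2})$. The whole term therefore tends to zero in expected operator norm. Hence

$$dF=[-2\Lambda(t)F+o(1)]\,d\tau+dM,$$

where $M$ has variance rate $O(1/N)$ because $\|\varrho\|_{\rm HS}\le1$. Equation (S1) proves (a).

*(b)* A smooth profile has $q\ge q_0>0$. Condition on the path of the levels. Let $X'$ solve (2) with $q-q_0$ in place of $q$. Independently, let $R$ solve (2) with the constant $q_0$, starting from the identity. The increments of $R$ are isotropic, so their law is unchanged under conjugation by $X'$. By Itô's product rule and Lévy's characterization, $RX'$ has the law of $X$.

Thus $U_t$ has the law of $RU'R^T$, where $U'$ is unitary and independent of $R$, with $\mathrm{tr}\,U'=z_t=:z$. Condition on $U'$ as well. The matrix $R$ is a Brownian motion on $SO(N)$, with variance rate $1/N$ per generator, taken at time $s=2\pi q_0\tau$. Its law at a fixed time is the same for left and right increments. We may therefore regard $U=R_sU'R_s^T$ as the solution of

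$$dU=[d\Theta,U]+\big(z-U+O(1/N)\big)\,ds,\qquad d\Theta^T\,G\,d\Theta=(\mathrm{tr}\,G-G^T/N)\,ds.$$

Put $\alpha=\mathrm{Tr}(\varrho OU)$, $\zeta=\mathrm{tr}(OU)$ and $F_0=\mathrm{Tr}(\varrho O)$. Since $\mathrm{tr}\,O=\mathrm{tr}(U^\dagger OU)=0$, the Itô term $dU^\dagger O\,dU/ds$ equals $-\zeta U^\dagger-\bar\zeta U+O(1/N)$. Up to drifts $O(1/N)$ and martingales of variance rate $O(1/N)$,

$$d\zeta=-\zeta\,ds,\qquad d\alpha=(zF_0-\alpha)\,ds,\qquad dF=\big[\bar z\alpha+z\bar\alpha-2F+O(|\zeta|)\big]\,ds.$$

Solving these equations in order gives $\mathbb E\big|F-|z|^2F_0\big|\le C(e^{-s}+N^{-1/2})$. This proves (b). ∎

### II. The free-energy bound

We prove Lemma 2. Lift the levels to the convex chamber $x_1<\dots<x_N<x_1+2\pi$. Write the drift in (1) as $b^0+b^1$, where $b^0$ comes from the cotangent and $b^1$ from $k$. On the chamber, $b^0$ is minus the gradient of a convex function, so

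$$(\mathbf x-\mathbf y)\cdot[b^0(\mathbf x)-b^0(\mathbf y)]\le0.\tag{S4}$$

Also $|b^1|\le C\sqrt N$. For smooth $c$, the map $b^1$ is Lipschitz uniformly in $N$.

Take two spectra within distance $\eta$ of $\nu$. An optimal matching gives lifts with $|\mathbf x_0-\mathbf y_0|\le2\eta\sqrt N$. Reflections in the hyperplanes $x_A-x_B\in2\pi\mathbb Z$ fold $\mathbb R^N$ onto the closed chamber. Folding preserves the spectra and does not increase distances, so we may take both lifts in the chamber.

Let $\mathbf x$ solve (1). With the same noise and $v=|\mathbf x_0-\mathbf y_0|/s$, let

$$d\mathbf y=\Big[b^0(\mathbf y)+b^1(\mathbf x)+v\frac{\mathbf x-\mathbf y}{|\mathbf x-\mathbf y|}\Big]d\tau+\sqrt{2c_0\Delta}\,d\boldsymbol\beta$$

until the two processes meet, and put $\mathbf y=\mathbf x$ afterwards. Before meeting, $\mathbf y$ solves (1) with a bounded additional drift $w$. By Girsanov's theorem it has no collisions. By (S4), the distance $|\mathbf x-\mathbf y|$ falls at speed at least $v$, so the processes meet by time $s$.

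We have $|w|^2\le CN(1+\eta^2/s^2)$ in general, and $|w|^2\le CN\eta^2(1+s^{-2})$ for smooth $c$. Let $\mathcal R$ be the Girsanov density that removes $w$. For either choice of $(s,r)$, and a suitable $C_1$,

$$\mathbb E\,\mathcal R^{-1}\le\exp\frac{s\sup|w|^2}{2c_0\Delta}\le e^{N^2r/2c_0}.$$

The Cauchy–Schwarz inequality gives, for every $\tau\ge s$,

$$\mathbb P_{\mathbf x_0}(\mu_\tau\in\mathcal K)^2\le e^{N^2r/2c_0}\,\mathbb P_{\mathbf y_0}(\mu_\tau\in\mathcal K).$$

Let $\mathcal B$ be the set of configurations within distance $\eta$ of $\nu$. Integrating over $\mathbf y_0\in\mathcal B$ against the invariant measure $m$, we find

$$\mathbb P_{\mathbf x_0}(\mu_\tau\in\mathcal K)^2\le e^{N^2r/2c_0}\,\frac{m(\mu\in\mathcal K)}{m(\mathcal B)}.\tag{S5}$$

For the numerator, let $\mathcal F_\ell$ be the free energy of the truncated potential $\min(\phi,\ell)$. Then $2c_0V\ge N^2\mathcal F_\ell(\mu)-N\ell$. The $\mathcal F_\ell$ are continuous and increase to $\mathcal F$, so by compactness $\inf_{\mathcal K}\mathcal F_\ell\to\inf_{\mathcal K}\mathcal F$. Hence

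$$m(\mu\in\mathcal K)\le\exp\Big[-\frac{N^2}{2c_0}\Big(\inf_{\mathcal K}\mathcal F-o(1)\Big)\Big].$$

For the denominator, let $p$ be the density of $\nu$. Under $\nu^{\otimes N}$, the law of large numbers gives $\mu\to\nu$ and $2c_0V/N^2\to\mathcal F(\nu)$ in probability. Therefore

$$m(\mathcal B)\ge\|p\|_\infty^{-N}\int_{\mathcal B}e^{-V}d\nu^{\otimes N}\ge\exp\Big[-\frac{N^2}{2c_0}\big(\mathcal F(\nu)+o(1)\big)\Big].$$

Inserting both bounds in (S5) proves the lemma. ∎

### III. Growth of the unstable modes

We prove Lemma 3. Constants in this section depend only on $c$. We measure the departure from flatness by

$$Z=\sup_{t\ge1}\frac{|z_t|}{t^4},\qquad D=\sum_{t\ne0}\frac{|z_t|^2}{t^2}.$$

The kernel of $J_t$ is $-i\pi t\,e^{-itx}K(x-y)(1-e^{it(x-y)})$. It is smooth, and its mixed derivative in $x$ and $y$ is $O(t^4)$. Integrating by parts once in each variable gives the first bound below. Expanding the kernel in a Fourier series gives the second:

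$$|J_t(\mu-\lambda)|\le Ct^4D\quad(t\ge1),\qquad|J_t(\mu-\lambda)|\le CZ^2\quad(t\in T_*).\tag{S6}$$

In the chamber, let $u_A$ be $E_A-A\Delta$ minus its average over $A$. The identity $\sum_{t\ne0}e^{itx}/t^2=(x-\pi)^2/2-\pi^2/6$ on $[0,2\pi]$ gives

$$D=\frac1N\sum_Au_A^2+\frac{\pi^2}{3N^2}.$$

The drift $b^0$ vanishes for equally spaced levels, so (S4) implies $u\cdot b^0\le0$. Also $|b_A^1|\le CZ$, because $k$ is smooth with zero mean. Itô's formula and Young's inequality yield

$$dD\le\big(\tfrac12\gamma D+CZ^2+C/N\big)\,d\tau+dM_D,\qquad d\langle M_D\rangle\le CN^{-2}d\tau.\tag{S7}$$

Choose $\gamma'\in(\gamma/2,\gamma)$ such that $-t\Lambda'(t)\le\gamma'$ for all $t\notin T_*$. By (3), any sufficiently large constant $Q\ge1$ satisfies $|z_t(0)|\le Qt^2/N$ and $D(0)\le Q/N$. For the latter, split the sum at $t=N$ and use $|z_t|\le1$ beyond it. By Doob's inequality, the bounds

$$\sup_\tau\Big|\int_0^\tau e^{-\gamma's}dM_t\Big|\le\frac{Qt^2}N\quad\text{for all }t\ge1,\qquad\sup_\tau\Big|\int_0^\tau e^{-\gamma s/2}dM_D\Big|\le\frac QN\tag{S8}$$

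hold with probability at least $1-C/Q^2$. We work on this event. For $t\in T_*$, define

$$\xi_t=N\Big[z_t(0)+\int_0^\infty e^{-\gamma s}dM_t\Big],\qquad\xi=\max_{t\in T_*}|\xi_t|,\qquad w(\tau)=\frac{\xi e^{\gamma\tau}+Qe^{\gamma'\tau}}N.$$

Integration by parts in (S8) bounds each of

$$\int_0^\tau e^{-t\Lambda'(t)(\tau-s)}dM_t\quad(t\notin T_*),\qquad\int_\tau^\infty e^{\gamma(\tau-s)}dM_t\quad(t\in T_*)$$

in modulus by $2Qt^2e^{\gamma'\tau}/N$. In particular $\xi\le CQ$.

Suppose that $Z\le C_2w$ up to time $\tau$, where $C_2\ge1$. Note that $w\ge1/N$, that $w(s)\le e^{-\gamma'(\tau-s)}w(\tau)$ for $s\le\tau$, and that $2\gamma'>\gamma$. Equation (S7) then gives

$$D\le CQe^{\gamma\tau/2}/N+CC_2^2w^2.$$

We solve (9) and (10) by variation of constants. We use the first bound of (S6) for $t\notin T_*$ and the second for $t\in T_*$. With $\xi_t=0$ for $t\notin T_*$, the result is

$$t^{-4}\Big|z_t(\tau)-\frac{\xi_te^{\gamma\tau}}N\Big|\le C_3\Big(\frac{Qe^{\gamma'\tau}}N+C_2^2w^2\Big)\qquad(t\ge1),\tag{S9}$$

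where $C_3\ge1$ does not depend on $C_2$. Thus $Z\le C_3(w+C_2^2w^2)$. Take $C_2=2C_3$. Since $Z$ is continuous and $Z(0)\le w(0)$, the bounds $Z\le C_2w$ and (S9) persist as long as $w\le1/(2C_2^2)$.

If $\tau_N-\tau_*\to-\infty$, then $w(\tau_N)\to0$. Letting $Q\to\infty$ after $N\to\infty$ proves the first assertion of the lemma.

For the second assertion, $\xi$ must not be too small. The martingale in $\mathrm{Re}\,\xi_t$ has total quadratic variation

$$2\pi c_0t^2\int_0^\infty e^{-2\gamma s}\big(1-\mathrm{Re}\,z_{2t}(s)\big)\,ds.$$

By the first assertion, this converges in probability to $\pi c_0t^2/\gamma$. The martingale's terminal value therefore converges in law to a nondegenerate Gaussian. Since $Nz_t(0)$ is deterministic and bounded, $\ln\xi$ is bounded in probability.

Fix a small $\delta_0>0$, and let $n$ be the first integer with $\xi e^{\gamma n}/N\ge\delta_0$. Then $n-\tau_*$ is bounded in probability, $Qe^{\gamma'n}/N\to0$, and $w(n)\le e^\gamma\delta_0+o(1)$. For the $t\in T_*$ with $|\xi_t|=\xi$, Eqs. (10), (S6) and (S9) give

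$$|J_t(\mu_n)|\ge\gamma\delta_0-C\delta_0^2-o(1).$$

Choose $\delta_0$ so small that $C\delta_0\le\gamma/4$ and $e^\gamma\delta_0<1/(2C_2^2)$. This choice does not depend on $Q$. With $\delta_1=\gamma\delta_0/2$, we obtain $\sigma\le n$ with probability tending to one. ∎

### IV. Stationary level densities

We prove Lemma 4. Stationarity means that $\iint K(x-y)[f(x)-f(y)]\,d\nu\,d\nu=0$ for every smooth $f$. For $|\zeta|<1$, put

$$g(x)=\frac{e^{ix}+\zeta}{e^{ix}-\zeta},\qquad G(\zeta)=\int g\,d\nu,\qquad v=k*\nu.$$

Take $f=g$ and use $\cot\frac{x-y}2\,[g(x)-g(y)]=-i[g(x)g(y)-1]$. This gives the loop equation $G^2=1-(4i/c_0)\int gv\,d\nu$. For $\zeta=re^{i\theta}$ it can be written as

$$\Big[G+\frac{2iv(\theta)}{c_0}\Big]^2=1-\frac{4v(\theta)^2}{c_0^2}-\frac{4i}{c_0}\int g(x)[v(x)-v(\theta)]\,d\nu(x).\tag{S10}$$

The integrand is bounded uniformly in $r$, so $G$ is bounded. Its real part is the Poisson integral of $\nu$, and hence $\nu$ has a bounded density $p$.

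As $r\to1$, the right side of (S10) tends to the real function

$$P(\theta)=1-\frac{4v(\theta)^2}{c_0^2}-\frac4{c_0}\int\cot\frac{x-\theta}2\,[v(x)-v(\theta)]\,d\nu(x),$$

which has the stated Lipschitz bound. Since $\psi'=-K*\nu$, the left side tends almost everywhere to $(p-2i\psi'/c_0)^2$. Comparing the two limits gives the formulas for $p$ and $|\psi'|$.

To prove (12), let $\chi_\epsilon$ be a smooth mollifier supported in $[-\epsilon,\epsilon]$, obtained by rescaling a fixed one with $\hat\chi\ge0$. Parseval's identity gives

$$\int(\chi_\epsilon*p)'\,\psi'\,d\lambda=2\sum_{t\ge1}\hat\chi(\epsilon t)\,t^2\kappa_t|z_t|^2.$$

The integrand vanishes at $x$ unless $P(x)<0$ and $P>0$ somewhere within distance $\epsilon$ of $x$. In that case $|P|\le C\epsilon$ throughout this neighborhood. Thus $|\psi'(x)|\le C\epsilon^{1/2}$ and $|(\chi_\epsilon*p)'(x)|\le C\epsilon^{-1/2}$.

The integrand is therefore bounded and tends to zero pointwise, so the integral tends to zero. Only finitely many $\kappa_t$ are negative, and Fatou's lemma gives (12). ∎
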